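\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{problem}{Problem formulation}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\LD}{\mathcal{L}}
\newcommand{\Jac}{\mathcal{J}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bp}{\mathbf{p}}
\DeclareMathOperator{\ind}{ind}

\title{On pole-free real realizations of input-output equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

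\begin{document}
\maketitle

\begin{abstract}
A real rational realization of an input-output equation may have poles, and then it does not define a dynamical system on its whole state space. We ask whether the poles can be avoided without changing the equation, and how much observability this costs. Suppose that an equation of order $n\ge2$ has a real realization with $n$ states that is defined on some open set of states for all admitted input values. We construct a realization with $n$ states and no real poles for these inputs, in which one experiment determines every initial state up to at most two possibilities. The degree of the corresponding parametrization is multiplied by four. The constants two and four are optimal. If the given realization is observable, the least degree of a pole-free realization with $n$ states is $1$, $2$, $3$ or $4$, and each value occurs in every order $n\geq 2$. For first order equations we characterize when one state suffices, and show that two suffice whenever any number does. Finally, in every order we give an equation for which removing the poles forces finite escape times. The main tool is a polynomial local diffeomorphism from the real plane into a half-plane whose field extension has degree four.
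\end{abstract}

\noindent\textbf{keywords}
input-output equations, rational dynamical systems, real realizations, observability, regular maps, real Jacobian conjecture

\section{Introduction}

Consider a control system in state space form
\begin{equation}\label{eq-system}
\Sigma=\begin{cases}\bx'=\bp(u,\bx),\\ y=q(u,\bx),\end{cases}
\end{equation}
with states $\bx=(x_1,\ldots,x_N)$, one input $u$, one output $y$ and rational right hand sides. Eliminating the states leaves one algebraic differential equation $F=0$ in $u$ and $y$, the \emph{input-output equation} (IO-equation) of $\Sigma$. In the \emph{rational realization problem}, $F$ is given and $\Sigma$ is sought.

Classical realization theory produces observable systems on manifolds or varieties \cite{Sussmann,NvS}. The algebro-geometric approach started by Forsman \cite{Forsman} asks for a system on an affine space. Pavlov and Pogudin \cite{PP} proved that the number of states can be taken equal to the order of $F$. Falkensteiner, Pavlov and Sendra \cite{FPS} studied when the realization can be chosen observable or real, and gave algorithms in low order.

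The systems obtained in this way live on $\RR^N$ only in the birational sense. The equation $yy'=u$ has the real observable realization $x'=u/x$, $y=x$, which is undefined at $x=0$. The usual remedy is to introduce the inverse of a denominator as a new state (see e.g.\ \cite{Kerner}). Here this gives $x'=uw$, $w'=-uw^3$, $y=x$. However, the new system has an IO-equation of order two, and it realizes the old one only on the curve $xw=1$. This suggests the following question.
\begin{quote}
\emph{If $F$ has a real realization, does it have one that is defined at every point of $\RR^N$? If so, how close to observable can it be?}
\end{quote}

We call such a realization \emph{pole-free}. We measure the failure of observability by the \emph{index}, the degree of the parametrization attached to a realization. Observable realizations are those of index one. A realization is \emph{admissible} if it is defined on some nonempty open set of states for all admitted input values. This is automatic if it is polynomial in $u$. For $F$ of order $n$ we prove the following.
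\begin{enumerate}
\item If $n\ge2$, an admissible realization with $n$ states and index $d$ can be replaced by a pole-free one with $n$ states and index $4d$. It can be chosen so that one experiment determines the initial state up to at most two possibilities (Theorem~\ref{thm-main} and Corollary~\ref{cor-two}).
\item Among the equations of a given order $n\ge2$ that have an admissible observable realization, the least index of a pole-free realization with $n$ states takes exactly the values $1,2,3,4$. For $yy^{(n)}=u$, neither the four nor the two above can be lowered (Theorem~\ref{thm-values}).
\item If $n=1$, one state may not be enough. We determine when it is, and show that two states suffice whenever a pole-free realization exists (Theorem~\ref{thm-first}).
\item For every $n$ there is an equation with a realization whose trajectories in a half-space exist for all time, while all of its pole-free realizations have finite escape times (Theorem~\ref{thm-escape}).
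\end{enumerate}

Let us compare this with earlier work. We are not aware of a previous treatment of the question. It leads to rational local diffeomorphisms of $\RR^n$ with small image, which are counterexamples to the real Jacobian conjecture or to its rational version \cite{CampbellR}. The first counterexamples are due to Pinchuk \cite{Pinchuk}. Their field extensions have degree six \cite{CampbellP} and their images are dense. Fernandes and Jelonek \cite{FJ} found a polynomial local diffeomorphism of $\RR^2$ with image in a half-plane. Their map would suffice for the existence statement in (1), without the two bounds. Migus \cite{Migus}, building on the counterexample to the Jacobian conjecture announced by Alp\"oge, showed that for $n\ge3$ the least extension degree of a polynomial map of $\RR^n$ with nonzero constant Jacobian and non-dense image is four. His maps would give the factor four for $n\ge 3$. He bounds their real fibers by four points, and shows that no such map of degree four exists in the plane. Our Proposition~\ref{prop-four} gives a planar map, with nonconstant Jacobian, that has image in a half-plane, degree four and at most two points in each fiber. It yields both optimal constants in all orders $n\geq2$.

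The paper is organized as follows. Section~\ref{sec-prelim} collects facts on regular maps and realizations. In Section~\ref{sec-polefree} we construct two maps of the plane and use them to prove (1)--(3). Section~\ref{sec-escape} treats finite escape times.

\section{Preliminaries}\label{sec-prelim}

All systems and rational functions in this paper have real coefficients.

\subsection{Regular maps}

A rational function is \emph{regular} on a set if its denominator, in reduced form, has no zero there. The functions regular on $\RR^N$ form a localization of a polynomial ring. Hence this ring is integrally closed. A tuple $\bs\in\RR(z_1,\ldots,z_N)^n$ is \emph{dominant} if its components are algebraically independent. We write $\Jac(\bs)$ for its Jacobian matrix. If $\bs$ is dominant and $N=n$, we set $\deg\bs=[\RR(\bz):\RR(\bs)]$. The degree of a map always means this number.

The first two parts of the next lemma are known \cite{CampbellR}. For polynomial maps with constant Jacobian the third is classical, and it is used in the same way in \cite{Migus}.

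\begin{lemma}\label{lem-degree}
Let $\bs\colon\RR^n\to\RR^n$ be regular and dominant of degree $d$.
\begin{enumerate}
\item Outside a proper algebraic subset of $\RR^n$, the number of real preimages of a point is congruent to $d$ modulo $2$. In particular, $d$ is even if the image is not dense.
\item If $\bs$ is a local diffeomorphism and $d=1$, then $\bs$ is bijective.
\item If $\bs$ is a local diffeomorphism, then $d\neq2$.
\end{enumerate}
\end{lemma}
\begin{proof}
A generic real point has $d$ complex preimages, and the non-real ones come in conjugate pairs. This gives (1). Part (2) is \cite[Theorem 1]{CampbellR}.

For (3), suppose that $d=2$. Then $\RR(\bz)=\RR(\bs)(t)$ with $t^2=\Delta(\bs)$ for a squarefree polynomial $\Delta$. This polynomial is not constant, because $\RR$ is algebraically closed in $\RR(\bz)$. The function $t$ is integral over the regular functions, so it is regular. The automorphism $t\mapsto-t$ comes from a real birational map of $\RR^n$, so $t$ takes both signs. Its zero set $Z$ therefore separates $\RR^n$ and has dimension $n-1$. On $Z$, both $\Delta(\bs)$ and its differential $2t\,dt$ vanish. Since $\bs$ is a local diffeomorphism, $\bs(Z)$ has dimension $n-1$ and lies in the singular locus of $\Delta=0$. This is impossible for squarefree $\Delta$.
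\end{proof}

Let $B_n$ denote the open unit ball of $\RR^n$.

\begin{lemma}\label{lem-convex}
Let $S\subseteq\RR^n$ be nonempty, open and convex, and let $K\subset S$ be compact. There is a birational polynomial map $T$, injective and with nonvanishing Jacobian on $\overline{B}_n$, such that $K\subset T(B_n)$ and $T(\overline B_n)\subset S$.
\end{lemma}
\begin{proof}
For $n=1$ take an affine map. For $n>1$, let $T_0$ be such a map for the projections of $S$ and $K$ to $\RR^{n-1}$. For $\xi\in\overline B_{n-1}$, let $S_\xi,K_\xi\subseteq\RR$ be the fibers of $S$ and $K$ over $T_0(\xi)$. There are continuous functions $a<b$ on $\overline B_{n-1}$ with
\[K_\xi\subset(a(\xi),b(\xi)),\qquad [a(\xi),b(\xi)]\subset S_\xi.\]
Indeed, constants work locally, and these can be glued by a partition of unity because $S_\xi$ is an interval.

Put $\omega(\xi)=\sqrt{1-|\xi|^2}$. The set of $\xi$ with $K_\xi\ne\emptyset$ is a compact subset of $B_{n-1}$, so $\omega\ge\varepsilon$ on it for some $\varepsilon>0$. The functions $c=(a+b)/2$ and $\rho=(b-a)/(2\max(\omega,\varepsilon))$ satisfy
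\[\rho>0,\qquad K_\xi\subset(c-\rho\omega,c+\rho\omega),\qquad[c-\rho\omega,c+\rho\omega]\subset S_\xi\]
on $\overline B_{n-1}$. By compactness, these conditions survive when $c$ and $\rho$ are replaced by sufficiently close polynomials. Then $T(\xi,t)=(T_0(\xi),c(\xi)+\rho(\xi)t)$ has the required properties.
\end{proof}

\subsection{Input-output equations and realizations}

Throughout, $F\in\RR[u^{(\infty)},y^{(\infty)}]$ is irreducible and of order $n\ge1$ w.r.t.\ $y$, and $\UU=\RR(u,u',u'',\ldots)$. A system \eqref{eq-system} turns $\UU(\bx)$ into a differential field with the Lie derivative
\[\LD=\sum_ip_i\,\partial_{x_i}+\sum_{j\geq 0}u^{(j+1)}\partial_{u^{(j)}}.\]
Put $P_i=\LD^i(q)$. The system is a \emph{realization} of $F$ if $F(P_0,\ldots,P_n)=0$ and $P_0,\ldots,P_{n-1}$ are algebraically independent over $\UU$. This agrees with the definition by elimination; see the proof of \cite[Lemma 3.1]{PP}. Differentiating $F(P_0,\ldots,P_n)=0$ shows that $\UU(P_0,\ldots,P_n)$ is a differential subfield. Up to the isomorphism matching the $P_i$, it depends only on $F$.

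A realization has at least $n$ states. If $F$ has a real realization, then it has one with exactly $n$ states (\cite[Theorem 3.2]{PP} and \cite[Remark 2.15]{FPS}).

\begin{definition}
The \emph{index} of a realization $\Sigma$ with $n$ states is
$\ind\Sigma=[\UU(\bx):\UU(P_0,\ldots,P_n)]$.
As in \cite{FPS}, such a realization is \emph{observable} if $\ind\Sigma=1$.
\end{definition}

We fix a nonempty open interval $I\subseteq\RR$ of admitted input values. The case $I=\RR$ is allowed. A \emph{trajectory} is a solution for a continuous input with values in $I$.

\begin{definition}
A system \eqref{eq-system} is \emph{regular on} $S\subseteq\RR^N$ if $\bp$ and $q$ are regular on $I\times S$. It is \emph{admissible} if it is regular on some nonempty open set, and \emph{pole-free} if it is regular on $\RR^N$.
\end{definition}

\begin{remark}\label{rem-admissible}
A system that is polynomial in $u$, for instance an input-affine one, is admissible for every $I$. For an arbitrary system with common denominator $Q$, there are only finitely many $u_0$ with $Q(u_0,\bx)\equiv0$. The system is admissible for a small interval around any other value. Some condition of this kind is needed, as the equation $uy'=1$ shows.
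\end{remark}

A system $\tilde\Sigma$ given by $\bz'=\tilde\bp(u,\bz)$, $y=\tilde q(u,\bz)$ is a \emph{reparametrization} of $\Sigma$ by a dominant tuple $\bs$ of rational functions in $\bz$ if
\begin{equation}\label{eq-rep}
\Jac(\bs)\cdot\tilde\bp=\bp(u,\bs),\qquad\tilde q=q(u,\bs).
\end{equation}
For systems with $n$ states, the first two parts of the following lemma are essentially \cite[Proposition 2.24 and Theorem 3.5]{FPS}.

\begin{lemma}\label{lem-rep}
Let $\Sigma$ be a realization of $F$ with $n$ states.
\begin{enumerate}
\item A reparametrization $\tilde\Sigma$ of $\Sigma$ by $\bs$ is a realization of $F$, with $\tilde P_i=P_i(\bs)$. If it has $n$ states, then $\ind\tilde\Sigma=\deg\bs\cdot\ind\Sigma$.
\item If $\Sigma$ is observable, then every realization of $F$ is a reparametrization of $\Sigma$.
\item Let $\Sigma$ be regular on an open set $S$, and let $\bs\colon\RR^N\to S$ be a regular submersion with $J=\Jac(\bs)$. Then
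\[\bs^*\Sigma:\qquad\bz'=J^T(JJ^T)^{-1}\bp(u,\bs),\quad y=q(u,\bs)\]
is a pole-free reparametrization of $\Sigma$ by $\bs$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq-rep}, the substitution $\bx\mapsto\bs$ is an embedding of differential fields $\UU(\bx)\to\UU(\bz)$ that sends $q$ to $\tilde q$. This gives (1).

For (2), let $\tilde\Sigma$ be a realization with states $\bz$. We have an embedding of differential fields
\[\UU(\bx)=\UU(P_0,\ldots,P_n)\cong\UU(\tilde P_0,\ldots,\tilde P_n)\subseteq\UU(\bz).\]
The image $\bs$ of $\bx$ satisfies $\tilde\LD(\bs)=\bp(u,\bs)$. Suppose that $u^{(k)}$, $k\ge0$, is the highest derivative of $u$ occurring in $\bs$. Then $u^{(k+1)}$ occurs on the left of this identity but not on the right, a contradiction. Hence $\bs\in\RR(\bz)^n$, and \eqref{eq-rep} holds.

For (3), note that $\det(JJ^T)$ has no real zero.
\end{proof}

\section{Pole-free realizations}\label{sec-polefree}

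\begin{problem}
Given $F$, find a pole-free realization of $F$. Determine the least index $\mu(F)$ of a pole-free realization with $n$ states, where $\mu(F)=\infty$ if there is none.
\end{problem}

By Lemma~\ref{lem-rep}(3), we should look for regular local diffeomorphisms that have small degree and avoid the poles of a given realization.

\subsection{Two maps of the plane}

Our first map comes from a map on a hyperboloid that has only two real critical points. We remove a curve through these points whose complement is a plane. Pinchuk's maps also factor through a quadric surface, an observation that goes back to Peretz (see \cite{CampbellL}).

\begin{proposition}\label{prop-four}
There is a polynomial map $\Phi=(\Phi_1,\Phi_2)\colon\RR^2\to\RR^2$ with rational coefficients such that
\begin{enumerate}
\item $\Phi$ is a local diffeomorphism and $\Phi_1>0$;
\item $\deg\Phi=4$, and every real fiber has at most two points;
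\item $\Phi$ has a continuous section over $(0,\delta)\times\RR$ for some $\delta>0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Consider the smooth surface
\[H=\{(v,w,r)\in\RR^3\mid wr=(v-1)(v+2)\}.\]
With $h=w+r$, its equation becomes $G:=v^2+w^2+v-2-hw=0$. Define
\[\psi=(\alpha,\beta)\colon H\to\RR^2,\qquad\alpha=v^2+w^2,\quad\beta=v(1+h^2).\]
No point of $H$ has $v=w=0$, so $\alpha>0$ on $H$.

\emph{Critical points.} Subtracting the second row of the Jacobian matrix from the first, we get
\[
\det\frac{\partial(G,\alpha,\beta)}{\partial(v,w,h)}
=\det\begin{pmatrix}1&-h&-w\\2v&2w&0\\1+h^2&0&2vh\end{pmatrix}
=2(w+vh)^2+2\alpha h^2.
\]
On $H$ this vanishes only for $h=w=0$. So the critical points of $\psi$ are $(v,w,r)=(1,0,0)$ and $(-2,0,0)$.

\emph{Fibers and degree.} If $w=0$ on $H$, then $\alpha\in\{1,4\}$. If $w\neq0$, then $h=(\alpha+v-2)/w$ and $w^2=\alpha-v^2$, whence
\begin{equation}\label{eq-beta}
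\beta=\frac{R(v)}{\alpha-v^2},\qquad R(v)=2(\alpha-2)v^2+(\alpha^2-3\alpha+4)v.
\end{equation}
We have $R(\pm\sqrt\alpha)=\pm\sqrt\alpha\,(\alpha\pm\sqrt\alpha-2)^2$. Hence the fraction in \eqref{eq-beta} is reduced and has degree two in $v$ over $\RR(\alpha)$. The function field of $H$ is $\RR(v,w)$, and both steps in
\[\RR(\alpha,\beta)\subset\RR(\alpha,v)\subset\RR(v,w)\]
have degree two. So $\psi$ has degree four.

Now fix real values $\beta$ and $\alpha>0$ with $\alpha\notin\{1,4\}$. The polynomial $R(v)-\beta(\alpha-v^2)$ has degree at most two. It is negative at $-\sqrt\alpha$ and positive at $\sqrt\alpha$. So it has exactly one root between these points. This root is simple, and therefore depends continuously on $(\alpha,\beta)$. The fiber of $\psi$ consists of the two points with this value of $v$ and with $w=\pm\sqrt{\alpha-v^2}$.

\emph{Removing the critical points.} Put $g=(w-3)/6$ and
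\begin{align*}
\sigma(v,w,r)&=(v+r,\;w+2v+1+r,\;r),\\
\tau(v,w,r)&=(v+wg,\;w,\;r+(2v+1)g+wg^2).
\end{align*}
Both maps preserve $wr-v^2-v$. They are polynomial automorphisms of $H$: we have $\sigma^{-1}(v,w,r)=(v-r,w-2v-1+r,r)$, and $\tau^{-1}$ is obtained by replacing $g$ with $-g$. Applying first $\sigma$ and then $\tau$ to the critical points gives
\[(1,0,0)\mapsto(1,3,0)\mapsto(1,3,0),\qquad(-2,0,0)\mapsto(-2,-3,0)\mapsto(1,-3,0).\]
Both images lie on the line $\ell=\{v=1,\ r=0\}\subset H$. The map
\[j(a,b)=(ab-2,\;b(ab-3),\;a)\]
is an isomorphism from $\RR^2$ onto $H\setminus\ell$, with inverse $a=r$, $b=(v+2)/r=w/(v-1)$. Hence $\sigma^{-1}\circ\tau^{-1}\circ j$ is an isomorphism onto the complement of the curve $C=\sigma^{-1}(\tau^{-1}(\ell))$, which contains both critical points. Set
\[\Phi=\psi\circ\sigma^{-1}\circ\tau^{-1}\circ j.\]

Then (1) holds and $\deg\Phi=4$. If some point had three preimages, then so would all nearby points, including some with $\alpha\notin\{1,4\}$. This proves (2). Finally, the restriction of $\alpha$ to $C$ is a positive polynomial in one parameter. It has a minimum $\delta>0$, and $\delta\le1$ since $(1,0,0)\in C$. The fibers of $\psi$ over $(0,\delta)\times\RR$ miss $C$. Choosing in each of them the point with $w>0$ proves (3).
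\end{proof}

The second map omits a point and has degree three. By Lemma~\ref{lem-degree}, no regular local diffeomorphism of smaller degree omits a point. Its fibers are described by the simple roots of a cubic, as for the three-dimensional maps discussed in \cite{Migus}.

\begin{proposition}\label{prop-three}
Let $m=1-a^2b$. The map
\[\Theta(a,b)=\left(a+\frac{2am}{a^2+m^2},\;\;m-\frac{bm^2}{3}+\frac{4m^2}{3(a^2+m^2)}\right)\]
is a regular local diffeomorphism of $\RR^2$ of degree three, and its image omits $(1,\frac13)$.
\end{proposition}
\begin{proof}
Since $a$ and $m$ have no common zero, $\Theta$ is regular. For $a\ne0$ put $r=m/a=1/a-ab$. Then
\[\Theta_1=a+\frac{2r}{1+r^2},\qquad\Theta_2=\Theta_1\left(\frac{r^3}{3}+r\right)-r^2.\]
Thus $\RR(a,b)=\RR(\Theta_1,r)$, and $\Theta_2$ is a cubic polynomial in $r$ over $\RR(\Theta_1)$. So $\deg\Theta=3$. Moreover,
\[d\Theta_1\wedge d\Theta_2=\bigl(\Theta_1(1+r^2)-2r\bigr)\,d\Theta_1\wedge dr=a(1+r^2)\,da\wedge dr=-(a^2+m^2)\,da\wedge db.\]
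By continuity the Jacobian is $-(a^2+m^2)$ everywhere, so it has no zero. If $\Theta_1=1$, then $a\neq0$ and $\Theta_2-\frac13=\frac13(r-1)^3$. Hence $\Theta=(1,\frac13)$ would force $r=1$ and then $a=0$, a contradiction.
\end{proof}

\subsection{IO-equations of order at least two}

\begin{theorem}\label{thm-main}
Let $F$ have order $n\ge2$. Let $\Sigma$ be a realization of $F$ with $n$ states that is regular on a nonempty open convex set $S$, and let $K\subset S$ be compact. There is a regular local diffeomorphism $\bs\colon\RR^n\to S$ such that
\begin{enumerate}
\item $\bs^*\Sigma$ is a pole-free realization of $F$ with $n$ states and index $4\ind\Sigma$;
\item every fiber of $\bs$ has at most two points;
\item every trajectory of $\Sigma$ that stays in $K$ is the image of a trajectory of $\bs^*\Sigma$ with the same time interval, input and output.
\end{enumerate}
\end{theorem}
\begin{proof}
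Let $T$ be as in Lemma~\ref{lem-convex}, and let $\mathbf e=(1,0,\ldots,0)$. The inversion
\[\kappa(\bx)=\frac{2(\bx+\mathbf e)}{|\bx+\mathbf e|^2}-\mathbf e\]
is a birational involution with $|\kappa(\bx)|^2=1-4x_1/|\bx+\mathbf e|^2$. It maps the half-space $x_1>0$ diffeomorphically onto $B_n$. So $T\circ\kappa$ maps this half-space diffeomorphically onto an open subset of $S$ containing $K$. The preimage of $K$ in the half-space is compact, so it lies in the strip $0<x_1<\lambda\delta$ for some $\lambda>0$. Put
\[\bs(\bz)=(T\circ\kappa)\bigl(\lambda\Phi_1(z_1,z_2),\,\Phi_2(z_1,z_2),\,z_3,\ldots,z_n\bigr).\]
By Proposition~\ref{prop-four}, this is a regular local diffeomorphism of degree four that satisfies (2). Lemma~\ref{lem-rep} gives (1).

By Proposition~\ref{prop-four}(3), $\bs$ has a continuous section over a neighborhood of $K$. The section is smooth because $\bs$ is a local diffeomorphism. It sends a trajectory $\bx(t)$ in $K$ to a curve $\bz(t)$ with $\Jac(\bs)\,\bz'=\bp(u,\bs(\bz))$. This proves (3).
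\end{proof}

\begin{corollary}\label{cor-two}
Let $F$ have order $n\ge2$ and an admissible realization with $n$ states and index $d$. Then $F$ has a pole-free realization with $n$ states and index $4d$ that has the following property. For some polynomial input $\bar u(t)$ with $\bar u(0)\in I$, the map
\[\RR^n\to\RR^n,\qquad\bz(0)\mapsto\bigl(y(0),y'(0),\ldots,y^{(n-1)}(0)\bigr)\]
is a local diffeomorphism with at most two points in each fiber. In particular, every state is indistinguishable from at most one other state.
\end{corollary}
\begin{proof}
Let the given realization be regular on the open set $S$. The functions $P_0,\ldots,P_{n-1}$ depend on $u,\ldots,u^{(n-1)},\bx$ and are regular on $I\times\RR^{n-1}\times S$. They are algebraically independent over $\UU$, so their Jacobian w.r.t.\ $\bx$ is nonzero at some point $(\bar u_0,\ldots,\bar u_{n-1},\bar\bx)$ of this set. Shrink $S$ to a ball around $\bar\bx$ on which
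\[O(\bx)=(P_0,\ldots,P_{n-1})(\bar u_0,\ldots,\bar u_{n-1},\bx)\]
is a diffeomorphism onto its image, and apply Theorem~\ref{thm-main}. For $\bar u(t)=\sum\bar u_it^i/i!$, the map in the statement is $O\circ\bs$.
\end{proof}

By Remark~\ref{rem-admissible}, the corollary applies to every real realizable equation of order $n\ge2$, provided that $I$ is a small interval around a value outside a finite set.

\begin{example}
The chemostat model
\[x_1'=\frac{x_1x_2}{1+x_2}-ux_1,\qquad x_2'=u(1-x_2)-\frac{x_1x_2}{1+x_2},\qquad y=x_1\]
is observable, since $y'/y+u=x_2/(1+x_2)$. It has poles on the line $x_2=-1$. The substitution $(x_1,x_2)=(\Phi_2,\Phi_1)$ gives a system of index four that has the same IO-equation and is defined on all of $\RR^2$ for all real inputs.
\end{example}

We now show that the constants are optimal.

\begin{theorem}\label{thm-values}
Let $n\ge2$. If $F$ has order $n$ and an admissible observable realization, then $\mu(F)\le4$. The equations
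\begin{align*}
F_1&=y^{(n)}-u,&F_2&=(1+y^{(n-1)})\,y^{(n)}-u\,y^{(n-1)},\\
F_3&=(y^2+y'^2)\,y^{(n)}-u,&F_4&=y\,y^{(n)}-u
\end{align*}
have such realizations, and $\mu(F_k)=k$. Moreover, in every pole-free realization of $F_4$ with $n$ states, each state outside a proper algebraic subset is indistinguishable from another state.
\end{theorem}
\begin{proof}
The upper bound is part of Corollary~\ref{cor-two}. Write $F_k=A\,y^{(n)}-uB$, where $A$ and $B$ are polynomials in $y,\ldots,y^{(n-1)}$. The system
\[\Sigma_k:\qquad x_1'=x_2,\ \ldots,\ x_{n-1}'=x_n,\quad x_n'=u\,B(\bx)/A(\bx),\quad y=x_1\]
is an observable input-affine realization of $F_k$. Clearly $\mu(F_1)=1$.

Take a pole-free realization of $F_k$ with $n$ states. By Lemma~\ref{lem-rep}, it is a reparametrization of $\Sigma_k$ by some $\bs\in\RR(\bz)^n$, and its index is $\deg\bs$. Since $s_i=\tilde P_{i-1}$, the map $\bs$ is regular on $\RR^n$. We have $A(\bs)\tilde P_n=uB(\bs)$, where $\tilde P_n$ is regular for $u\in I$, and $A$ and $B$ have no common zero. Taking $u\ne0$, we see that $A(\bs)$ has no zero on $\RR^n$.

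For $k=2$ and $k=4$, the connected set $\bs(\RR^n)$ thus avoids a hyperplane. It is not dense, so $\deg\bs$ is even by Lemma~\ref{lem-degree}(1). The substitution $x_n=z_n^2$ turns $\Sigma_2$ into a pole-free system, with last equation $z_n'=uz_n/(2+2z_n^2)$. Hence $\mu(F_2)=2$.

For $k=3$ and $k=4$, we claim that $\bs$ is a local diffeomorphism. On the set $A\ne0$ consider the vector fields
\[X=\sum_{i<n}x_{i+1}\partial_{x_i},\qquad Y=A^{-1}\partial_{x_n}.\]
By \eqref{eq-rep}, $X+uY$ lifts along $\bs$ to a smooth vector field on $\RR^n$ for each $u\in I$. Hence so do $X$, $Y$ and their iterated Lie brackets. For $0\le i<n$ we have
\[\operatorname{ad}_X^iY\equiv(-1)^iA^{-1}\partial_{x_{n-i}}\quad\text{modulo }\partial_{x_{n-i+1}},\ldots,\partial_{x_n}.\]
These brackets span every tangent space. So $\Jac(\bs)$ has rank $n$ everywhere, as claimed.

Since $\bs$ is not surjective, Lemma~\ref{lem-degree} now gives $\deg\bs\geq3$. For $k=4$ the degree is even, so $\mu(F_4)=4$. For $k=3$, Proposition~\ref{prop-three} allows us to apply Lemma~\ref{lem-rep}(3) to the map $(\Theta_1-1,\Theta_2-\frac13,z_3,\ldots,z_n)$. Hence $\mu(F_3)=3$.

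Finally, let $k=4$. By Lemma~\ref{lem-degree}(1), the fiber of $\bs$ through a state outside a proper algebraic subset has an even number of points. States in the same fiber project to the same trajectory of $\Sigma_4$ for every input, so they give the same output.
\end{proof}

\subsection{First order IO-equations}

In order one we may always start from an observable realization. This is the real form of \cite[Theorem 3.10]{FPS}, and we include a proof.

\begin{lemma}\label{lem-luroth}
A first order IO-equation with a real realization has an observable real realization.
\end{lemma}
\begin{proof}
Take a realization $z'=p(u,z)$, $y=q(u,z)$ with one state. Let $M$ be the monic minimal polynomial of $z$ over the differential field $E=\UU(P_0,P_1)$. The derivation $\LD$ extends uniquely to the algebraic closure of $\UU(z)$ and commutes with all automorphisms over $E$. So every root $\zeta$ of $M$ satisfies $\LD(\zeta)=p(u,\zeta)$.

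Suppose that $\zeta$ is not algebraic over $\RR(z)$. Let $k\ge0$ be minimal such that it is algebraic over $\RR(z,u,\ldots,u^{(k)})$. Then $\partial\zeta/\partial u^{(k)}\ne0$, so $\LD(\zeta)$ depends on $u^{(k+1)}$. But $p(u,\zeta)$ does not, a contradiction.

The coefficients of $M$ thus lie in $\UU(z)$ and are algebraic over $\RR(z)$, so they lie in $\RR(z)$. By the standard proof of L\"uroth's theorem, any nonconstant coefficient $s$ generates $E$ over $\UU$. Then $\LD(s)$ and $q$ lie in $\UU(s)\cap\RR(u,z)=\RR(u,s)$. They define an observable realization with state $s$.
\end{proof}

Let $\Sigma$, given by $x'=p(u,x)$, $y=q(u,x)$, be an observable realization of $F$. A real M\"obius transformation of $x$ gives another one, so we regard $x$ as a coordinate on the circle $\mathbb P^1(\RR)$. Let $\Pi$ be the set of $a\in\mathbb P^1(\RR)$ such that $\Sigma$, written in a coordinate that is finite at $a$, is not regular on $\{a\}$. We call $a\notin\Pi$ a \emph{rest point} if, in such a coordinate, $p(u,a)=0$ for all $u\in I$. Neither notion depends on the coordinate.

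\begin{theorem}\label{thm-first}
Let $F$ be a first order IO-equation with a real realization, and let $\Pi$ be as above.
\begin{enumerate}
\item $\mu(F)=1$ if and only if $\Pi$ has at most one point.
\item Suppose that $\Pi$ has at least two points. If some rest point is an endpoint of an open arc disjoint from $\Pi$, then $\mu(F)=2$. Otherwise $\mu(F)=\infty$.
\item $F$ has a pole-free realization with some number of states if and only if $\Pi$ is not dense. In this case two states suffice.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem-rep}(2), a pole-free realization is a reparametrization of $\Sigma$ by a nonconstant $s\in\RR(\bz)$. We first show that $s(\bz_0)\notin\Pi$ whenever $s$ is regular at a real point $\bz_0$. Let $u_0\in I$. By \eqref{eq-rep}, the functions $p(u,s)$ and $q(u,s)$ are regular at $(u_0,\bz_0)$. The map $(u,\bz)\mapsto(u,s(\bz))$ is open on a complex neighborhood of this point. So $p$ and $q$ are bounded, where defined, near $(u_0,s(\bz_0))$ in $\CC^2$. A reduced fraction is unbounded near every complex zero of its denominator. Hence $p$ and $q$ are regular at $(u_0,s(\bz_0))$.

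Suppose that the pole-free realization has one state. Changing the coordinate $x$ at the poles of $s$, we conclude that $s\colon\RR\to\mathbb P^1(\RR)$ avoids $\Pi$. If $s$ has no critical point on $\RR$, it runs monotonically around the circle and has the same limit at $\pm\infty$. It then omits at most one point, so $|\Pi|\leq1$. This applies in particular if $\deg s=1$. If $s$ has a critical point $z_0\in\RR$, then $s(z_0)$ is a rest point by \eqref{eq-rep}, and it is an endpoint of an open arc contained in $s(\RR)$. This proves that the conditions in (1) and (2) are necessary.

Conversely, if $|\Pi|\le1$, choose the coordinate so that $\Pi\subseteq\{\infty\}$. Then $\Sigma$ is pole-free. If there is an arc as in (2), choose the coordinate so that the rest point is $0$ and the arc contains $(0,\infty)$. Then $p=x\,p_1$ with $p_1$ regular on $I\times[0,\infty)$, and
\[z'=\tfrac12\,z\,p_1(u,z^2),\qquad y=q(u,z^2)\]
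is a pole-free realization of index two.

For (3), the real values of a nonconstant $s$ fill an interval. So $\Pi$ is not dense if a pole-free realization exists. Conversely, if $\Pi$ misses a bounded interval $(a,b)$, apply Lemma~\ref{lem-rep}(3) to the submersion $a+(b-a)/(1+\Phi_1)\colon\RR^2\to(a,b)$.
\end{proof}

\begin{remark}
The set $\Pi$ and the set of rest points are semialgebraic. Suppose that the coefficients of $\Sigma$ and the finite endpoints of $I$ are real algebraic numbers. Then both sets can be computed by quantifier elimination. The proof therefore gives an algorithm that decides whether a pole-free realization exists and, if so, finds one with the fewest states.
\end{remark}

\begin{example}
For the Michaelis--Menten model $x'=u-x/(1+x)$, $y=x$, we have $\Pi=\{-1,\infty\}$ and there is no rest point. Its IO-equation has a pole-free realization with two states, but none with one. The same holds for $yy'=u$, where $\Pi=\{0,\infty\}$. So Theorem~\ref{thm-main} fails for $n=1$.
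\end{example}

\section{Finite escape times}\label{sec-escape}

Theorem~\ref{thm-main} reproduces the trajectories in a prescribed compact set for their whole lifetime. Other trajectories of the new system may reach infinity in finite time. We show that this cannot be avoided in general, even with additional states. In this section $I=\RR$.

We use a theorem of Parusi\'nski and Szafraniec \cite{PS}. If $f\colon V\to W$ is a regular map of real algebraic sets, then the Euler characteristic $\chi(f^{-1}(c))$ is a finite sum of signs of polynomials in $c\in W$. For $W=\RR$, its parity is therefore constant outside a finite set.

For $n\geq1$, write $x_{n+1}$ for $u$ and consider the system
\begin{equation}\label{eq-escape}
x_1'=x_1x_2,\qquad x_i'=x_{i+1}\quad(2\le i\le n),\qquad y=x_1+\frac1{x_1}.
\end{equation}
On the half-space $x_1>0$, it is a chain of integrators in the coordinates $(\log x_1,x_2,\ldots,x_n)$. So its trajectories there exist as long as the input does. For $n=1$ its IO-equation is $y'^2=u^2(y^2-4)$.

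\begin{theorem}\label{thm-escape}
The system \eqref{eq-escape} is an observable realization of an IO-equation $F$ of order $n$, and $F$ has pole-free realizations. Every pole-free realization of $F$, with any number of states, has a trajectory that escapes to infinity in finite positive time under a polynomial input.
\end{theorem}
\begin{proof}
Let $E=\UU(P_0,P_1,\ldots)$. The field $E(x_1)$ has degree at most two over $E$. It is closed under $\LD$, so it equals $\UU(\bx)$. If the degree were two, the automorphism $x_1\mapsto1/x_1$ over $E$ would commute with $\LD$. It would then change the signs of $x_2=\LD(x_1)/x_1$ and of $x_3,\ldots,x_{n+1}$. This is impossible since $x_{n+1}=u\in E$. So $E=\UU(\bx)$, which proves the first claim. Pole-free realizations exist by Theorems~\ref{thm-main} and~\ref{thm-first}.

Take a pole-free realization with $N$ states. By Lemma~\ref{lem-rep}(2), it is a reparametrization of \eqref{eq-escape} by some $\bs$. Since $s_1+1/s_1=\tilde q$ is regular, $s_1$ and $1/s_1$ are integral over the regular functions on $\RR^N$. Hence both are regular, and $s_1$ has a constant sign $\epsilon$. The remaining components $s_2=\tilde\LD(s_1)/s_1$, $s_3=\tilde\LD(s_2),\ldots$ are regular as well. Along every trajectory, $\xi=(\log(\epsilon s_1),s_2,\ldots,s_n)$ satisfies
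\[\xi_1'=\xi_2,\quad\ldots,\quad\xi_{n-1}'=\xi_n,\quad\xi_n'=u.\]
Let $V\subseteq\RR^N$ be the real algebraic set $s_2=\cdots=s_n=0$, with $V=\RR^N$ if $n=1$. Let $V_c$ be the fiber of $\epsilon s_1\colon V\to\RR$ over $c$. For $c<0$ it is empty.

Suppose that all trajectories with polynomial inputs exist on $[0,1]$, and fix $c>0$. For $\bz\in\RR^N$, let $\gamma_{\bz}(t)$ be the polynomial of degree less than $2n$ whose derivatives of orders $0,\ldots,n-1$ equal $\xi(\bz)$ at $t=0$ and $(\log c,0,\ldots,0)$ at $t=1$. The input $\gamma_{\bz}^{(n)}$ steers $\bz$ in time one to a point $\rho(\bz)\in V_c$. Solutions depend continuously on initial values and parameters, so $\rho\colon\RR^N\to V_c$ is continuous.

For $\bz\in V_c$ this input is zero, and the trajectory stays in $V_c$. Hence the identity of $V_c$ is homotopic, within $V_c$, to $\rho|_{V_c}$. The latter map factors through $\RR^N$, so $V_c$ is nonempty and contractible. Thus $\chi(V_c)=1$ for all $c>0$, while $\chi(V_c)=0$ for all $c<0$. This contradicts the theorem of Parusi\'nski and Szafraniec.
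\end{proof}

\end{document}
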